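# A Gauss–Newton Method with Cuts for Strongly Semismooth Least Squares Problems: Linear Convergence under Quadratic Growth for Any Residual

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study nonlinear least squares problems on a convex body in $\mathbb R^p$ whose Lipschitz residual may be nondifferentiable at the solution. We assume that the residual is strongly semismooth at the solution and that the sum of squares grows quadratically away from it on the body. We construct a Gauss–Newton method with cuts that converges globally and R-linearly, however large the optimal residual is. With generalized Jacobians, the method is deterministic. With random divided differences, it uses only exact function values and succeeds with any prescribed probability below one.

We also prove lower bounds for smooth overdetermined problems with nonzero residual, provided that the Lipschitz bound is at least three times the growth constant. At high accuracy, they show that the number of evaluations is optimal up to a factor $C_p\ln(2+\kappa)$, where $\kappa$ is the scaled residual. In the same setting, semismoothness of order $\nu<1$ gives the optimal count $\varepsilon^{-p(1-\nu)/(1+\nu)}$ for accuracy $\varepsilon$, up to a squared logarithm. Arithmetic work is not counted.

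**Keywords:** nonlinear least squares problem; semismooth operator; divided differences; nonzero residual; global convergence; evaluation complexity

**MSC:** 65K05; 65J15; 49J52; 90C56

## 1. Introduction

Models fitted to data often contain absolute values, maxima or norms. The best fit may then lie on a kink of the model, and measurement errors make its residual nonzero. For smooth models, the Gauss–Newton method converges locally, quadratically for a zero residual and linearly for a small one [1,2]. We ask what rate can be attained when both a kink and a nonzero residual are present.

We consider the problem

$$\min_{x\in E_0}\ \tfrac12\|H(x)\|^2,\qquad H=F+G:D\to\mathbb R^m. \tag{1}$$

Here $E_0\subset\mathbb R^p$ is a convex body, that is, a compact convex set with interior, and $D\supset E_0$ is bounded, open and convex. Both sets are known. The operator $F$ is continuously differentiable, while $G$ need not be differentiable.

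Argyros, Shakhno, Iakymchuk, Yarmola and Argyros [3], following [4], studied the Gauss–Newton–Secant method for the unconstrained problem:

$$x_{n+1}=x_n-(A_n^TA_n)^{-1}A_n^TH(x_n),\qquad A_n=F'(x_n)+G(x_n,x_{n-1}), \tag{2}$$

where $G(\cdot,\cdot)$ is a divided difference. They proved local convergence for small residuals under generalized Lipschitz conditions of the type introduced by Wang [5]. These conditions force $G$ to be differentiable at the solution $x^*$ (see Remark 1).

Other results allow a kink at $x^*$ but need further structure.

- Semismooth Newton and secant methods [6,7] treat zero residuals. The superlinear method of Charisopoulos and Davis [8] needs sharp growth and the optimal value.
- Under quadratic growth, Davis and Jiang [9] obtain a local, dimension-free bound of $O(\ln^3(1/\varepsilon))$ subgradients. They assume a smooth active manifold and regularity along it.
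- Lewis and Pirani [10] study growth conditions behind linear convergence for piecewise smooth objectives. Gebken and Ulbrich [11] obtain superlinear convergence for max-type functions from higher derivatives.
- Lee and Valiant [12] minimize star-convex functions with polylogarithmically many random evaluations.

We use two assumptions besides Lipschitz continuity. The first is that the linearization at $x$ predicts $H(x^*)$ with error at most $L\|x-x^*\|^{1+\nu}$, where $0<\nu\le1$. Strong semismoothness gives $\nu=1$. The second is

$$\|H(x)\|^2\ge\|H(x^*)\|^2+\mu^2\|x-x^*\|^2\qquad\text{for all }x\in E_0. \tag{3}$$

Let $\eta$ be a bound for $\|H(x^*)\|$, and put

$$\kappa=\frac{L\eta}{\mu^2},\qquad \Phi(\kappa)=\frac{(1+\kappa)^{p/2}}{\ln(2+1/\kappa)}\quad(\kappa>0).$$

Table 1 summarizes the results. Throughout, $c_p$ and $C_p$ denote positive constants that depend only on $p$.

**Table 1.** Evaluations for locating $x^*$ within a sufficiently small distance $\varepsilon$. The lower bounds assume $m>p$ and a Lipschitz bound $\alpha\ge3\mu$ for $H$.

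| Case | Sufficient, kinks allowed | Necessary, even for smooth $H$ |
|---|---|---|
| $\nu=1,\ \eta>0$ | $C_p\Phi(\kappa)\ln(2+\kappa)\ln(1/\varepsilon)$ | $c_p\Phi(\kappa)\ln(1/\varepsilon)$ |
| $\nu<1,\ \eta>0$ | $O\big(\varepsilon^{-p(1-\nu)/(1+\nu)}\ln^2(1/\varepsilon)\big)$ | $c\,\varepsilon^{-p(1-\nu)/(1+\nu)}$ |
| $\eta=0$ | $O(\ln\ln(1/\varepsilon))$ | not treated |

The first row is the main result. To our knowledge, no linear rate was known under these assumptions, which even allow other local minimizers to accumulate at $x^*$. The second row shows that the exponent $\nu=1$ cannot be lowered. The third row is included for completeness; with subgradients, a rate of this kind is known from [8].

The method takes a Gauss–Newton step and linearizes again at the new point. Both linearizations predict the unknown vector $H(x^*)$, so their difference nearly vanishes at $x^*$. If the difference varies little over the current region, the step is nearly optimal. Otherwise, it confines $x^*$ to a thin slab.

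Several ingredients come from earlier work. Linearizations are used as approximate equations for $x^*$, together with a lemma of alternatives, in [8], where the optimal value is known. Volume arguments belong to the theory of cutting-plane methods [13]. Subdivision into about $\kappa^{p/2}$ cells per scale is familiar from smooth branch-and-bound methods [14].

Section 2 contains the method and its convergence analysis. Section 3 gives examples, including those that prove the lower bounds. Section 4 concludes.

## 2. Global Convergence Analysis

We use the Euclidean norm for vectors, the spectral norm for matrices, and $\|\cdot\|_F$ for the Frobenius norm. The closed ball with center $x$ and radius $r$ is $\Omega(x,r)$, and $|K|$ is the volume of $K$. We start with two auxiliary lemmas.

**Lemma 1.** *Let an affine function map a convex body $K\subset\mathbb R^p$ onto an interval of length $W>0$. The part of $K$ mapped into a given interval of length at most $wW$ has volume at most $pw|K|$.*

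**Proof.** We may assume that the function is a coordinate. Let $S$ be the largest $(p-1)$-volume of a section of $K$ on which this coordinate is constant. The body contains two cones over that section with total height $W$, so $|K|\ge SW/p$. The part in question has volume at most $SwW$. □

For a Lipschitz map $U$ and $h>0$, let $U[x,h]$ be the coordinatewise divided difference at the points $x$ and $x+h(1,\dots,1)^T$. Its $j$th column is

$$h^{-1}\big(U(x+he_1+\dots+he_j)-U(x+he_1+\dots+he_{j-1})\big).$$

Let $\overline U[x,h]$ be the mean of $U'$ over the cube $x+[0,h]^p$. The next lemma is a square function estimate of a classical kind; compare Dorronsoro [15].

**Lemma 2.** *If $U:\mathbb R^p\to\mathbb R^m$ is Lipschitz with compact support, then*

$$\int_0^\infty\!\!\int_{\mathbb R^p}\big\|U[x,h]-\overline U[x,h]\big\|_F^2\,dx\,\frac{dh}h\le4p^{3/2}\int_{\mathbb R^p}\|U'(x)\|_F^2\,dx.$$

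**Proof.** The Fourier transform in $x$ of the $j$th column of the difference is

$$\widehat U(\zeta)\,\frac{e^{ih\zeta_j}-1}{h}\Big(e^{ih(\zeta_1+\dots+\zeta_{j-1})}-\prod_{k\ne j}\int_0^1e^{ih\zeta_kt}\,dt\Big).$$

The fraction has modulus at most $\min\{\|\zeta\|,2/h\}$. Both terms in parentheses are averages of $e^{iha^T\zeta}$ over points $a\in[0,1]^p$, so their difference has modulus at most $\min\{2,\sqrt p\,h\|\zeta\|\}$. With $v=h\|\zeta\|$, the multiplier is therefore bounded by $\|\zeta\|\min\{\sqrt p\,v,4/v\}$. Since

$$\int_0^\infty\min\{\sqrt p\,v,4/v\}^2\,\frac{dv}v=4\sqrt p,$$

the claim follows from Plancherel's theorem and summation over $j$. □

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, with $\omega(0)=0$.

**Definition 1.** *A Lipschitz map $H$ satisfies the radius condition at $x^*$ with modulus $\omega$ if*

$$\|H(x)+H'(x)(x^*-x)-H(x^*)\|\le\omega(\|x-x^*\|) \tag{4}$$

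*at every $x\in D$ where $H$ is differentiable.*

**Definition 2.** *Let $\alpha,\mu>0$ and $\eta\ge0$. The class $\mathcal P(\alpha,\omega,\mu,\eta)$ consists of the $\alpha$-Lipschitz maps $H:D\to\mathbb R^m$ for which some $x^*\in E_0$ satisfies (3), (4) and $\|H(x^*)\|\le\eta$.*

The function $a\mapsto\sqrt{a^2+c}-a$ is nonincreasing for $c\ge0$. Hence (3) gives, for $x\in E_0$,

$$\|H(x)\|-\|H(x^*)\|\ge\gamma(\|x-x^*\|),\qquad \gamma(r):=\sqrt{\eta^2+\mu^2r^2}-\eta. \tag{5}$$

The function $\gamma$ is strictly increasing, and $\gamma(r)\ge\mu^2r^2/(2\eta+\mu r)$ for $r>0$.

**Definition 3.** *A model at $y\in E_0$ with tolerance $t$ is an affine map $\ell:\mathbb R^p\to\mathbb R^m$ with Lipschitz constant at most $\sqrt p\,\alpha$ such that*

$$\|\ell(y)-H(y)\|\le t,\qquad \|\ell(x^*)-H(x^*)\|\le\omega(\|y-x^*\|)+t. \tag{6}$$

**Remark 1.** The left side of (4) never exceeds $2\alpha\|x-x^*\|$. A bound $L\|x-x^*\|^{1+\nu}$ near $x^*$ therefore extends to $D$ with a larger $L$. Such a bound holds with $\nu=1$ for strongly semismooth maps, which include compositions of $C^2$ maps, absolute values, maxima and Euclidean norms [16]. It holds with some $\nu>0$ for every Lipschitz semialgebraic map [17].

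For comparison, we use the notation of [3] in this paragraph. Condition (8) of that paper gives

$$\|G(x)-G(x^*)-G(x^*,x^*)(x-x^*)\|\le\rho\int_0^\rho M_0(u)\,du,\qquad\rho=\|x-x^*\|,$$

so $G$ is differentiable at $x^*$. Its conditions (11) and (12) imply our condition (4) near $x^*$, with $\omega(\rho)=\int_0^\rho L(u)u\,du+\rho\int_0^\rho M(u)\,du$. Under the hypotheses of its Corollary 3, expansion at $x^*$ gives

$$\|H(x)\|^2-\|H(x^*)\|^2\ge\big(B^{-1}-(L_0+2M_0)\eta-o(1)\big)\rho^2.$$

Thus its small-residual condition $B(L_0+2M_0)\eta<1$ implies (3) near $x^*$.

Models can be computed without knowing $x^*$.

**Lemma 3.** *Let $H\in\mathcal P(\alpha,\omega,\mu,\eta)$, $y\in E_0$, $t>0$ and $0<\delta<1$.*

*(a) For every $V$ in the Clarke Jacobian $\partial H(y)=F'(y)+\partial G(y)$, the map $x\mapsto H(y)+V(x-y)$ is a model at $y$ with tolerance zero.*

*(b) From $p+1$ values of $H$ at random points of $D$, one can construct an affine map that is a model at $y$ with tolerance $t$ with probability at least $1-\delta$.*

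**Proof.** Part (a) follows from (4) by taking limits and convex combinations of Jacobians.

For (b), let $\Delta=\operatorname{diam}D$. Choose $\sigma>0$ so small that, with $\bar\sigma=3\sqrt p\,\sigma$, the closed $\bar\sigma$-neighborhood of $E_0$ lies in $D$ and

$$\omega(r+\bar\sigma)-\omega(r)+\sqrt p\,\alpha\bar\sigma\le t/2\qquad(0\le r\le\Delta).$$

Put $\Theta=4^{p+4}p^3\alpha^2\Delta^2/(t^2\delta)$. Draw $Y$ uniformly from $y+[0,\sigma]^p$. Independently, draw $h$ so that $\ln(\sigma/h)$ is uniform on $[0,\Theta]$. Define

$$\ell(x)=H(Y)+H[Y,h](x-Y).$$

Each column of $H[Y,h]$ has norm at most $\alpha$. This gives the Lipschitz bound, and also $\|\ell(y)-H(y)\|\le2p\alpha\sigma\le t$.

Let $Q=y+[0,2\sigma]^p$, and define

$$U(x)=\max\{0,1-\operatorname{dist}(x,Q)/\sigma\}\,(H(x)-H(y)),$$

extended by zero. Its support has volume at most $(4\sigma)^p$, and $\|U'\|_F\le4\sqrt p\,\alpha$ almost everywhere. On $Q\supset Y+[0,h]^p$, it differs from $H$ by a constant. The pair $(Y,h)$ has density $(\sigma^p\Theta h)^{-1}$ on its range, so Lemma 2 yields

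$$\mathbb E\big\|H[Y,h]-\overline H[Y,h]\big\|_F^2\le4^{p+3}p^{5/2}\alpha^2/\Theta.$$

By Markov's inequality, with probability at least $1-\delta$,

$$\big\|H[Y,h]-\overline H[Y,h]\big\|\le t/(2\Delta). \tag{7}$$

Now apply (4) at almost every $x\in Y+[0,h]^p$. Replacing $H(x)$ by $H(Y)$ and $x^*-x$ by $x^*-Y$ costs at most $2\alpha\sqrt p\,\sigma$. Averaging over $x$ gives

$$\big\|H(Y)+\overline H[Y,h](x^*-Y)-H(x^*)\big\|\le\omega(\|y-x^*\|+\bar\sigma)+\alpha\bar\sigma\le\omega(\|y-x^*\|)+t/2.$$

Together with (7), this proves (6). □

A *probe* of a nonempty compact convex set $K\subset E_0$ consists of the following operations. Choose any $y\in K$ and a model $\ell$ at $y$. Take the constrained Gauss–Newton step

$$z\in\operatorname*{argmin}_{x\in K}\|\ell(x)\|^2. \tag{8}$$

Evaluate $H(z)$, compute a model $\tilde\ell$ at $z$, and form the *discrepancy* $d=\tilde\ell-\ell$.

A probe costs two values and two generalized Jacobians under Lemma 3(a), or $2p+3$ values under Lemma 3(b). We write

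$$\operatorname{osc}(d,K)=\max_{x,x'\in K}\|d(x)-d(x')\|,\qquad K(d,t)=\{x\in K:\|d(x)\|\le5t\}.$$

**Lemma 4.** *Let $H\in\mathcal P(\alpha,\omega,\mu,\eta)$, $t>0$ and $0<w\le1/2$, and let $K\subset E_0$ be a convex body.*

*(a) If $d$ is affine and $\operatorname{osc}(d,K)\ge10t/w$, then $|K(d,t)|\le pw|K|$.*

*(b) Suppose that $x^*\in K$ and $\omega(\operatorname{diam}K)\le t$. Then a probe of $K$ with tolerance $t$ satisfies $\|d(x^*)\|\le4t$. If also $\operatorname{osc}(d,K)<10t/w$, then*

$$\|H(z)\|\le\|H(x^*)\|+14t/w.$$

**Proof.** For (a), choose $x,x'$ attaining the oscillation, and let $e$ be the unit vector along $d(x)-d(x')$. The range of $e^Td$ on $K$ has length at least $10t/w$. On $K(d,t)$, this function lies in $[-5t,5t]$. Lemma 1 applies.

For (b), inequality (6) places both $\ell(x^*)$ and $\tilde\ell(x^*)$ within $2t$ of $H(x^*)$. Hence $\|d(x^*)\|\le4t$. By (8), $\|\ell(z)\|\le\|\ell(x^*)\|\le\|H(x^*)\|+2t$. Therefore

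$$\|H(z)\|\le\|\ell(z)\|+\|d(z)\|+t\le\|H(x^*)\|+7t+\operatorname{osc}(d,K).$$

Finally, $7t\le4t/w$. □

**The Gauss–Newton method with cuts.** The method generates sets $E_0\supset E_1\supset\cdots$. Its $n$th approximation $x_n$ is any point of $E_n$.

Given $E_n$, put $r=r_n=\operatorname{diam}E_n$. Choose $w=w_n\in(0,1/(2p)]$, nonincreasing in $n$, and $s=s_n\in(0,r]$ such that

$$14\,\omega(s)\le w\,\gamma(wr/4). \tag{9}$$

Set

$$t=\omega(s),\qquad T=\omega(r),\qquad\tau=\min\Big\{\frac s{4r},\frac{wt}{10T}\Big\},\qquad J_n=1+\lfloor p\log_2(1/\tau)\rfloor.$$

All probes in this iteration use tolerance $t$.

1. If $s=r$, the only cell is $E_n$. Otherwise, the cells are $E_n\cap\Omega(c,s/2)$, where $c$ runs through a maximal $s/4$-separated subset of $E_n$.
2. Treat the cells in turn. Start with $K$ equal to the cell, and probe $K$ at most $J_n$ times, stopping if it becomes empty. After each probe, apply the first rule that fits:
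   - **(A)** If $\operatorname{osc}(d,E_n)\ge10T/w$, put $E_{n+1}=E_n(d,T)$ and end the iteration.
   - **(B)** If $\operatorname{osc}(d,K)<10t/w$, finish this cell.
   - **(C)** Otherwise, replace $K$ by $K(d,t)$.
3. If (A) never occurs, let $\hat z$ have the smallest residual norm among the points (8) computed in this iteration. Put $E_{n+1}=E_n\cap\Omega(\hat z,wr/2)$.

The *Jacobian version* uses Lemma 3(a). The *difference version* fixes $\delta\in(0,1)$ and uses Lemma 3(b), with failure probability $\delta/(i(i+1))$ for the $i$th model of the run.

**Theorem 1.** *Let $H\in\mathcal P(\alpha,\omega,\mu,\eta)$. The following statements hold for all $n$ in the Jacobian version. In the difference version, they hold simultaneously for all $n$ with probability at least $1-\delta$.*

*The set $E_n$ is a convex body containing $x^*$, so $\|x_n-x^*\|\le r_n$, and*

$$\varrho_n:=\min\Big\{\frac{\omega(r_n)}{2\sqrt p\,\alpha},\frac{w_nr_n}4\Big\}\le r_0\prod_{k<n}(pw_k)^{1/p}\le2^{-n/p}r_0. \tag{10}$$

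*Iteration $n$ uses one probe if $s_n=r_n$, and at most $(9r_n/s_n)^pJ_n$ probes otherwise.*

**Proof.** In the difference version, apply Lemma 3(b) conditionally on the past and use the union bound. With probability at least $1-\delta$, every computed affine map is a model. We work on this event.

Suppose that $E_n$ is a convex body containing $x^*$. We show that

$$|E_{n+1}|\le pw_n|E_n|,\qquad E_{n+1}\supset E_n\cap\Omega(x^*,\varrho_n). \tag{11}$$

First assume that the iteration ends with (A). Lemma 4(a), applied to $E_n$ and $T$, gives the volume bound. Both models were computed at points of $E_n$. Thus, whichever cell was being probed, (6) gives

$$\|d(x^*)\|\le2(T+t)\le4T.$$

The map $d$ has Lipschitz constant at most $2\sqrt p\,\alpha$. Hence $\|d\|\le5T$ on $\Omega(x^*,\varrho_n)$, which proves (11).

Now assume that (A) never occurs. Every cell has diameter at most $s$. Some cell contains $E_n\cap\Omega(x^*,s/4)$, and so contains

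$$Z=x^*+\tau(E_n-x^*).$$

We claim that $Z\subset K$ throughout the treatment of this cell. While this inclusion holds, Lemma 4(b) gives $\|d(x^*)\|\le4t$. Since (A) fails, every $x\in E_n$ satisfies

$$\|d(x^*+\tau(x-x^*))\|\le4t+\tau\operatorname{osc}(d,E_n)\le4t+10\tau T/w\le5t.$$

Thus rule (C) preserves $Z$, and the claim follows.

By Lemma 4(a), each use of (C) at least halves $|K|$. After $j$ uses we have $\tau^p|E_n|=|Z|\le2^{-j}|E_n|$, so $j\le J_n-1$. This cell must therefore finish with (B). Lemma 4(b), the choice of $\hat z$, and (9) give

$$\|H(\hat z)\|-\|H(x^*)\|\le14t/w\le\gamma(wr/4).$$

By (5), $\|\hat z-x^*\|\le wr/4$. This proves the inclusion in (11). In the direction of a diameter of $E_n$, the width of $E_n$ is $r$, while that of $\Omega(\hat z,wr/2)$ is $wr$. Lemma 1 gives the volume bound.

By induction, every $E_n$ is a convex body containing $x^*$, and (11) holds for all $n$. The sequence $\varrho_n$ is nonincreasing and bounded by $r_0$. Consequently,

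$$E_n\supset E_0\cap\Omega(x^*,\varrho_n)\supset x^*+\frac{\varrho_n}{r_0}(E_0-x^*).$$

Comparing volumes gives $(\varrho_n/r_0)^p\le\prod_{k<n}pw_k$, which is (10).

If $s=r$, then $K=E_n$ and $t=T$, so the first probe triggers (A) or (B). Otherwise, the balls of radius $s/8$ about the cell centers have disjoint interiors and lie in a ball of radius $r+s/8$. There are thus at most $(1+8r/s)^p\le(9r/s)^p$ cells. □

We next take $\omega(r)=Lr^{1+\nu}$, with $L>0$ and $0<\nu\le1$. Define

$$k_n=\frac{224\,Lr_n^{\nu-1}(2\eta+\mu r_n)}{\mu^2},\qquad w_n=\begin{cases}\min\{1/(2p),k_n^{1/3}\},&\nu=1\text{ or }\eta=0,\\1/(2p),&\text{otherwise},\end{cases}$$

$$s_n=r_n\min\big\{1,(w_n^3/k_n)^{1/(1+\nu)}\big\}. \tag{12}$$

Unless stated otherwise, constants without the subscript $p$, and the thresholds for "large $n$" and "small $\varepsilon$", may depend on $p$, $E_0$ and the parameters of the class. They do not depend on the particular map $H$.

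**Corollary 1.** *With the choices (12), the following statements hold whenever the conclusions of Theorem 1 hold.*

*(a) Let $\nu=1$ and $\eta>0$. The number of probes per iteration is bounded, and*

$$\|x_n-x^*\|\le Cq^n,\qquad q=\big(\min\{1/2,\,8p\kappa^{1/3}\}\big)^{1/(2p)}. \tag{13}$$

*For small $\varepsilon$, accuracy $\varepsilon$ requires at most $C_p\Phi(\kappa)\ln(2+\kappa)\ln(1/\varepsilon)$ evaluations. If $\kappa\le(16p)^{-3}$, every iteration with large $n$ consists of one probe.*

*(b) Let $\nu<1$ and $\eta>0$. Accuracy $\varepsilon$ requires $O\big(\varepsilon^{-p(1-\nu)/(1+\nu)}\ln^2(1/\varepsilon)\big)$ evaluations.*

*(c) Let $\eta=0$. The R-order of convergence is at least $1+\nu/(3p(1+\nu))$, and every iteration with large $n$ consists of one probe.*

**Proof.** The sequence $w_n$ is nonincreasing. Condition (9) holds because

$$14Ls_n^{1+\nu}\le\frac{w_n^3\mu^2r_n^2}{16(2\eta+\mu r_n)}\le w_n\gamma(w_nr_n/4).$$

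Put $\lambda_n=r_n/s_n$. In all cases,

$$\lambda_n^{1+\nu}=\max\{1,8p^3k_n\}. \tag{14}$$

If $\lambda_n=1$, there is one probe. If $\lambda_n>1$, then $w_n=1/(2p)$, and Theorem 1 bounds the number of probes by $C_p\lambda_n^p\ln(2\lambda_n)$.

For $\eta>0$, the numbers $w_n$ are bounded away from zero. For $\eta=0$, we have $w_n\ge cr_n^{\nu/3}$. In both cases $\varrho_n\ge cr_n^{1+\nu}$, so (10) gives

$$r_n^{1+\nu}\le C\prod_{k<n}(pw_k)^{1/p}\le C2^{-n/p}. \tag{15}$$

(a) Here $k_n=448\kappa+224Lr_n/\mu\le k_0$, so the number of probes per iteration is bounded. By (15), $k_n\le512\kappa$ for large $n$. Then $pw_n\le q^{2p}$, and (15) yields (13).

For these $n$, equation (14) gives $\lambda_n^2\le\max\{1,(16p)^3\kappa\}$. An iteration therefore needs at most $C_p(1+\kappa)^{p/2}\ln(2+\kappa)$ probes, and only one if $\kappa\le(16p)^{-3}$. The total count follows from $\ln(1/q)\ge c_p\ln(2+1/\kappa)$.

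(b) By (15), only $O(\ln(1/\varepsilon))$ iterations have $r_n>\varepsilon$. For each of them, (14) gives $\lambda_n\le C\varepsilon^{-(1-\nu)/(1+\nu)}$.

(c) Now $k_n\to0$, so $\lambda_n=1$ for large $n$. We have $pw_k\le(C_1r_k)^{\nu/3}$ for a constant $C_1$. Put $b_k=-\ln(C_1r_k)$ and $\beta=\nu/(3p(1+\nu))$. Taking logarithms in (15) gives

$$b_n\ge\beta S_n,\qquad S_n=\sum_{k<n}b_k-C_2,$$

with a constant $C_2$. Hence $S_{n+1}\ge(1+\beta)S_n$. Also $S_n\to\infty$, by the last bound in (15). It follows that $b_n\ge c(1+\beta)^n$ for large $n$. □

For linear convergence alone, none of the constants has to be known.

**Corollary 2.** *There is a randomized method, using only $E_0$, $D$ and values of $H$, with the following property. Suppose that $H$ is Lipschitz on $D$, that (1) has a unique solution $x^*$, that $H$ is strongly semismooth at $x^*$, and that (3) holds near $x^*$ in $E_0$ for some $\mu>0$. Then, almost surely, its approximations converge to $x^*$ R-linearly in the number of evaluations.*

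**Proof.** By compactness and uniqueness, (3) holds on all of $E_0$ with a smaller $\mu$. By Remark 1, (4) holds on $D$ with a quadratic modulus.

For $i=1,2,\dots$, run a copy of the difference version with (12) and

$$\nu=1,\qquad\alpha=L=\eta=1/\mu=2^i,\qquad\delta=2^{-i}.$$

Give copy $i$ one evaluation at each time congruent to $2^{i-1}$ modulo $2^i$. Stop a copy if its set ceases to be a convex body. Always report the evaluated point of $E_0$ with the smallest residual norm.

The parameters are valid for all large $i$, and the failure probabilities tend to zero. Almost surely, some copy therefore satisfies Corollary 1(a). That copy receives a fixed positive share of the evaluations, and its iterations have bounded cost. Its $n$th iteration evaluates a point $z\in E_n$, for which $\|H(z)\|-\|H(x^*)\|\le\alpha r_n$. The smallest residual norm thus converges R-linearly. By (5), so do the reported points. □

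For identifiable models, the growth condition holds for almost all data. The argument through Alexandrov's theorem is a known one; compare [18].

**Corollary 3.** *Let $\Psi:D\to\mathbb R^m$ be Lipschitz and strongly semismooth, with $\|\Psi(x)-\Psi(y)\|\ge c\|x-y\|$ on $E_0$ for some $c>0$. For almost every $b\in\mathbb R^m$, the method of Corollary 2 converges almost surely and R-linearly to the unique global minimizer of $\|\Psi(x)-b\|^2$ on $E_0$.*

**Proof.** The function

$$\psi(b)=\max_{x\in E_0}\big(b^T\Psi(x)-\tfrac12\|\Psi(x)\|^2\big)$$

is convex and Lipschitz. By Alexandrov's theorem, a finite convex function has a second-order Taylor expansion almost everywhere. Fix such a point $b$ and a maximizer $x^*$. Then $\nabla\psi(b)=\Psi(x^*)$, and for some $M>0$,

$$\psi(b+v)\le\psi(b)+v^T\Psi(x^*)+\tfrac M2\|v\|^2\qquad\text{for all }v.$$

For $x\in E_0$, bound the left side below by $(b+v)^T\Psi(x)-\frac12\|\Psi(x)\|^2$ and take $v=(\Psi(x)-\Psi(x^*))/M$. This gives

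$$\|\Psi(x)-b\|^2\ge\|\Psi(x^*)-b\|^2+M^{-1}\|\Psi(x)-\Psi(x^*)\|^2.$$

Thus $H=\Psi-b$ satisfies (3) with $\mu^2=c^2/M$. □

**Remark 2.** No relation between $m$ and $p$ was used. Taking $m=1$ and $H=f+\text{const}\ge1$ gives R-linear convergence for every Lipschitz function $f$ that has quadratic growth on $E_0$ and is strongly semismooth at its minimizer. In contrast to [9], no active manifold is needed and the count is $O(\ln(1/\varepsilon))$. Our constants depend on the dimension, while those of [9] do not.

## 3. Examples and Lower Bounds

The first example shows how irregular a problem covered by Corollary 1(a) can be.

**Example 1.** Let $\mathcal C\ne\{0\}$ be any nonempty closed cone, for instance a cone over a Cantor set of directions. Let $0\in\operatorname{int}E_0$, and define

$$F(x)=\begin{pmatrix}x\\1+10\|x\|^2(1+\sin\ln\|x\|)\end{pmatrix},\qquad G(x)=\begin{pmatrix}0\\\operatorname{dist}(x,\mathcal C)\end{pmatrix},$$

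with $F$ extended continuously at zero. Then $x^*=0$ and $\mu=\eta=1$. By Euler's identity, $G$ contributes nothing to the left side of (4). The contribution of $F$ is at most $10(1+\sqrt2)\|x\|^2$, so $\omega(r)=25r^2$ is admissible.

We have $\|H(x)\|^2\ge\theta(\|x\|)$, with equality on $\mathcal C$, where

$$\theta(r)=r^2+\big(1+10r^2(1+\sin\ln r)\big)^2,\qquad\theta'(r)=r\big(42+40\sin\ln r+20\cos\ln r+O(r^2)\big).$$

Since $40^2+20^2>42^2$, the derivative changes sign infinitely often near zero. Hence other local minimizers accumulate at $x^*$. The method nevertheless converges R-linearly to $x^*$.

We now turn to lower bounds. One evaluation may return $H$ and all of its derivatives at a chosen point. The constructions are of the hidden-bump and nested-ball types used in information-based complexity [13].

**Theorem 2.** *Let $m>p$, $\eta>0$, $\alpha\ge3\mu$ and $\omega(r)=Lr^{1+\nu}$, with $L>0$ and $0<\nu\le1$. Consider the $C^\infty$ maps in $\mathcal P(\alpha,\omega,\mu,\eta)$ that satisfy*

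$$\|H'(x)-H'(y)\|\le L\|x-y\|^\nu\qquad(x,y\in D). \tag{16}$$

*Suppose that a possibly randomized method uses at most $N$ evaluations and, for each such map, returns a point within $\varepsilon$ of $x^*$ with probability at least $1/2$. Then, for small $\varepsilon$,*

$$N\ge c_p\Phi(\kappa)\ln(1/\varepsilon)\quad\text{if }\nu=1,\qquad N\ge c\,\varepsilon^{-p(1-\nu)/(1+\nu)}\quad\text{if }\nu<1.$$

**Proof.** After a translation and division of $H$ by $\mu$, we may assume that $0\in\operatorname{int}E_0$ and $\mu=1$. Then $\kappa=L\eta$. We use the following maps, padded with zeros if $m>p+1$:

$$H(x)=\begin{pmatrix}2x\\g(x)\end{pmatrix},\qquad g=\sqrt{\eta^2/4+\varphi},\qquad\varphi\in C_c^\infty(\mathbb R^p).$$

Thus $\|H\|^2=\eta^2/4+P$, where $P(x)=4\|x\|^2+\varphi(x)$. Suppose that

$$|\varphi|\le\eta^2/8,\qquad\|\varphi'\|\le M_1\le\eta,\qquad\|\varphi''\|\le M_2,\qquad5M_1^{1-\nu}M_2^\nu\le\kappa. \tag{17}$$

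Landau's inequality gives $\sup\|\varphi'\|^2\le4M_2\sup|\varphi|\le\eta^2M_2/2$. Differentiating $g$ and using $g\ge\eta/\sqrt8$, we obtain

$$\|g'\|\le2M_1/\eta,\qquad\|g''\|\le5M_2/\eta.$$

Hence $H$ is $3$-Lipschitz, and the Hölder constant of $H'$ is at most $5M_1^{1-\nu}M_2^\nu/\eta\le L$. This proves (16), and therefore (4). Also $\min_{E_0}\|H\|\le\|H(0)\|\le\eta$. For each family below, it remains to check (17) and (3).

Fix a smooth radial function $\chi$ with values in $[0,1]$, equal to one on $\Omega(0,1/2)$ and supported in $\Omega(0,1)$. In this proof, $C_0$ is an absolute constant determined by its profile.

*Hidden wells.* For $\|z\|\le\rho$ and $0<s\le\rho$, put

$$\varphi_z(x)=-\chi\Big(\frac{x-z}s\Big)\big(6\|z\|^2+8z^T(x-z)\big).$$

At each point, $P(x)$ is a convex combination of $4\|x\|^2$ and $4\|x-z\|^2-2\|z\|^2$. Both are at least $\|x-z\|^2-2\|z\|^2$, while $P(z)=-2\|z\|^2$. Thus (3) holds with $x^*=z$.

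We have $|\varphi_z|\le14\rho^2$, and we can take $M_1=C_0\rho^2/s$ and $M_2=C_0\rho^2/s^2$. Choose

$$s=s(\rho)=(5C_0\rho^2/\kappa)^{1/(1+\nu)}.$$

Since $\rho^2/s(\rho)\to0$, there is $\rho_0>0$ such that $z\in E_0$ and (17) holds whenever $s(\rho)\le\rho\le\rho_0$.

Suppose that we have $M$ such problems with disjoint balls $\Omega(z,s)$, and that no ball of radius $\varepsilon$ contains more than $M/8$ of their minimizers. Then $N>M/8$. To see this, fix the random choices of the method and run it with $\varphi=0$. Its queries meet at most $N$ of the balls, and it gives the same output on all the remaining problems. It therefore succeeds on at most $N+M/8$ problems. Averaging over its random choices gives $M/2\le N+M/8$.

If $\nu<1$, take $\rho=16\varepsilon$ and all centers in $3s\mathbb Z^p\cap\Omega(0,\rho)$. Here $s/\varepsilon\to0$. A ball of radius $\varepsilon$ contains at most a fraction $16^{-p}+o(1)$ of the centers, and

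$$M\ge c_p(\rho/s)^p\ge c\,\varepsilon^{-p(1-\nu)/(1+\nu)}.$$

This proves the second bound.

If $\nu=1$ and $\kappa\ge320C_0$, then $s(\rho)\le\rho/8$. Each shell $\rho/2<\|x\|<\rho$ contains at least $c_p\kappa^{p/2}$ disjoint closed balls of radius $s(\rho)$. Use all shells with $\rho=2^{-j}\rho_0\ge\sqrt\varepsilon$, $j\ge0$. For small $\varepsilon$, all these balls have radius greater than $\varepsilon$, so a ball of radius $\varepsilon$ contains at most one center. Consequently,

$$N\ge c_p\kappa^{p/2}\ln(1/\varepsilon). \tag{18}$$

*Nested balls.* Let $\nu=1$, with $\kappa>0$ arbitrary. For $0<\vartheta\le1/4$ and signs $\varsigma_1,\dots,\varsigma_n\in\{-1,1\}$, put

$$\rho_j=\rho_0(\vartheta/2)^j,\qquad z_0=0,\qquad z_{j+1}=z_j+\varsigma_{j+1}\vartheta\rho_je_1,\qquad\Omega_j=\Omega(z_j,\rho_j).$$

The two possible balls $\Omega_{j+1}$ are disjoint and lie in the interior of $\Omega(z_j,\rho_j/2)$. Define

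$$\varphi(x)=-8\sum_{j=0}^{n-1}\chi\Big(\frac{x-z_j}{\rho_j}\Big)(z_{j+1}-z_j)^T(x-z_j).$$

The Hessian of the $j$th term has norm at most $C_0\vartheta$ and is supported in the shell $\rho_j/2\le\|x-z_j\|\le\rho_j$. These shells are disjoint, so we can take $M_2=C_0\vartheta$.

Choose $\vartheta=c_0\min\{1,\kappa\}$, with an absolute constant $c_0$ so small that $M_2\le\min\{6,\kappa/5\}$. Since $\varphi$ is supported in $\Omega_0$, a small $\rho_0$, independent of $n$, ensures both (17) and $\Omega_0\subset E_0$. Moreover, $P''\succeq2I$ and $P'(z_n)=0$. Hence (3) holds with $x^*=z_n$.

Take the largest $n$ with $\rho_n\ge\varepsilon$, and choose the signs independently and uniformly. After a query at $x\in\Omega_0$, reveal the first $\min\{i+1,n\}$ signs, where $i$ is the largest index with $x\in\Omega_i$. For other queries, reveal nothing. The revealed signs determine both the answer and the point at which revealing stops, so the other signs remain independent and uniform.

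If $j$ signs are known, a query reveals more than $i$ new signs only if it lies in $\Omega_{j+i}$. This has conditional probability at most $2^{-i}$. Each query therefore reveals at most two new signs in expectation.

Treat the output as one more query. A successful output lies in $\Omega_n$ and reveals all $n$ signs. Thus $n/2\le2(N+1)$, and for small $\varepsilon$,

$$N\ge\frac{c_1\ln(1/\varepsilon)}{\ln(2+1/\kappa)} \tag{19}$$

with an absolute constant $c_1>0$. Using (18) for $\kappa\ge320C_0$ and (19) otherwise proves the first bound. □

**Remark 3.** Suppose that (16) holds with $\nu=1$ and that exact Jacobians are used. Then $\operatorname{osc}(d,K)\le Ls^2=t$ in every cell, so rule (C) never occurs and the factor $\ln(2+\kappa)$ disappears from Corollary 1(a). In the setting of Theorem 2, the smooth problem therefore has complexity $\Phi(\kappa)\ln(1/\varepsilon)$ for small $\varepsilon$, up to factors depending only on $p$. Admitting every nondifferentiable residual in $\mathcal P(\alpha,\omega,\mu,\eta)$ raises it by at most $C_p\ln(2+\kappa)$.

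## 4. Conclusions

For a Lipschitz residual, strong semismoothness at the solution and quadratic growth suffice for global R-linear convergence, with no restriction on the size of the optimal residual. Generalized Jacobians give a deterministic method, and random divided differences give one that uses values alone. In the setting of Theorem 2, the order $\ln(1/\varepsilon)$ is optimal, and no method attains it over the class with a smaller exponent $\nu$.

Our bounds count evaluations in exact arithmetic. They omit the work of computing diameters, nets and oscillations, and we report no numerical experiments. The steps in Lemma 3(b) can be exponentially small in $t^{-2}$, since that lemma must cover every map in the class. An efficient implementation in finite precision remains to be developed. We also leave open whether the factors $\ln(2+\kappa)$ and $\ln^2(1/\varepsilon)$ in Table 1 can be removed.
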